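\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nor}[1]{\lVert #1\rVert}

\title{The Best Constant in Residual Error Bounds\\ for Deep Hilbert--Galerkin Methods}
\author{Claude}
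\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Hilbert--Galerkin methods solve a PDE on a Hilbert space by making its residual small with respect to a sampling measure. For Kolmogorov equations with discount $\gamma$, Cohen, de Feo, Hebner and Sirignano bound the $L^2$ error by $1/\gamma$ times the residual. We determine what becomes of this constant for HJB equations. The state is a stochastic heat equation with noise covariance $2\kappa(-A)^{-1}$, as in their first benchmark, and the controls lie in a ball of radius $R$. The best $L^2$ constant, minimized over all sampling measures with finite moments, is exactly $\gamma^{-1}(1-R^2/\kappa)_+^{-1/2}$, and the Gaussian invariant measure attains it.

More generally, for $1<p\le4$ we compute the best $L^p$ constant in terms of the Hermite function of degree $p$. It is finite exactly when $R/\sqrt\kappa$ is below the largest zero $z_p$ of that function. The lower bound holds for all $1<p<\infty$. When $R/\sqrt\kappa\ge z_p$, it shows that for every sampling measure, every classical subsolution is a limit of neural operators whose residuals tend to zero. For $p>4$ we locate the threshold to within an additive constant.
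\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

\subsection{Model problem}

\paragraph{HJB equations on Hilbert spaces.}
Let $H$ be an infinite-dimensional separable Hilbert space, and let $A$ be a negative self-adjoint operator on $H$ with trace-class inverse. Consider the control problem
\begin{equation}\label{eq:control}
dX_t=(AX_t+u_t)\,dt+dW^Q_t,\qquad |u_t|\le R,\qquad
\text{minimize }\ \E\int_0^\infty e^{-\gamma t}\big(\ell(X_t)+\alpha|u_t|^2\big)\,dt,
\end{equation}
with $Q=2\kappa(-A)^{-1}$ for some $\kappa>0$. Its Hamilton--Jacobi--Bellman (HJB) equation is $\F v=0$, where
\begin{equation}\label{eq:HJB}
\F v=-\gamma v+\ip{ADv}{x}+\tfrac12\mathrm{Tr}[QD^2v]+\ell(x)+\inf_{|u|\le R}\big\{\ip{Dv}{u}+\alpha|u|^2\big\}.
\end{equation}

\paragraph{The stability constant.}
The method of Cohen, de Feo, Hebner and Sirignano \cite{CDHS} fixes a probability measure $\mu$ on $H$. It then looks for a Hilbert--Galerkin Neural Operator (HGNO) $v$ whose residual $\F v$ is small in $L^2(\mu)$. Let $C_p(\mu)\in[0,\infty]$ be the least constant such that
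\begin{equation}\label{eq:stab}
\nor{v-w}_{L^p(\mu)}\le C_p(\mu)\,\nor{\F v-\F w}_{L^p(\mu)}
\end{equation}
for all sufficiently regular $v,w$ (Definition \ref{def:classes}). When $w$ is a classical solution, \eqref{eq:stab} bounds the error of $v$ by its residual. For $R=0$ the equation is linear, and \cite[Theorem 4.5]{CDHS} gives $C_2(\mu_\infty)\le1/\gamma$, where $\mu_\infty$ is the invariant Gaussian measure. We ask how far this theorem extends to $R>0$ when $\mu$ may be chosen freely.

\paragraph{Contributions.}
Let $\He_p$ be the Hermite function of real degree $p$, and let $z_p$ be its largest zero. For instance, $\He_2(s)=s^2-1$ and $z_2=1$. Put
\begin{equation}\label{eq:m}
\beta:=\frac R{\sqrt\kappa},\qquad m_p(\beta):=\inf_{s>z_p}\frac{(s-\beta)_+}{\He_p(s)^{1/p}} .
\end{equation}
Then $m_p(\beta)>0$ if and only if $\beta<z_p$, and $m_2(\beta)=(1-\beta^2)_+^{1/2}$. We prove the following.
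\begin{enumerate}
\item For every $1<p<\infty$ and \emph{every} $\mu$ with finite moments, $C_p(\mu)\ge1/(\gamma m_p(\beta))$. This remains true if $w$ is fixed and $v$ ranges over HGNOs (Theorem \ref{th:lower}).
\item If $\beta\ge z_p$, then every classical subsolution can be approximated by HGNOs with arbitrarily small $L^p(\mu)$ residual (Theorem \ref{th:lower}).
\item For $1<p\le4$ the lower bound is attained (Theorem \ref{th:upper} and Corollary \ref{cor:main}):
\[
\min_\mu C_p(\mu)=C_p(\mu_\infty)=\frac1{\gamma\,m_p(\beta)} .
\]
\item For every $p>1$ we have $C_p(\mu_\infty)<\infty$ when $\beta<\zeta_p:=2(1-1/p)(\sqrt{p+1}-1)$. Moreover, $z_p-\zeta_p<3$.
\end{enumerate}
We do not determine the exact constant or the exact threshold for $p>4$. As in \cite{CDHS}, the measure $\mu$ does not depend on the network. Our results concern what the value of the loss guarantees, and we make no claim about which networks gradient descent selects.

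\subsection{Motivation and examples}

\begin{example}[Stochastic heat equation]
The first benchmark of \cite[Section 7.1]{CDHS} uses the Dirichlet Laplacian on $[0,2\pi]$, with eigenvalues $-n^2/4$, and $Q=\mathrm{diag}(1/n^2)$. Hence $\kappa=1/8$, and the sampling measure used there is $\mu_\infty$. The controls in that experiment are unconstrained. Once we impose $|u|\le R$, the problem satisfies \cite[Assumption 2.9]{CDHS}, and
\[
\min_\mu C_2(\mu)=\frac1{\gamma\sqrt{1-8R^2}}\quad\text{if }R<1/\sqrt8,\qquad\qquad
C_2(\mu)=\infty\ \text{ for all }\mu\quad\text{if }R\ge1/\sqrt8 .
\]
Since $z_4^2=3+\sqrt6$, the $L^4$ residual moves the critical radius from $0.353\ldots$ to $0.825\ldots$.
\end{example}

\begin{example}[Critical SPDEs]\label{ex:critical}
In the variable $Q^{-1/2}X$, the state equation with a feedback control reads
\[
dX=AX\,dt+(-A)^{1/2}F(X)\,dt+dW,\qquad |F|\le\beta/\sqrt2,
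\]
where $W$ is cylindrical. This is the critical class studied by Priola \cite{Priola}. For $1<p\le4$, our results give the best dimension-free $L^p(\mu_\infty)$ resolvent bound for the Galerkin truncations of these equations (Proposition \ref{prop:linear} and Remark \ref{rem:scope}).
\end{example}

\subsection{Literature review}

\paragraph{Residuals on Hilbert spaces.}
HGNOs with small residual exist by \cite[Theorem 4.1]{CDHS}, and de Feo \cite{deFeo} extends the underlying approximation theorems to Banach spaces. The converse estimate \cite[Theorem 4.5]{CDHS} is restricted to linear equations. For partially observed control, \cite[Proposition 2.5]{HCDS} bounds the error by the residual along the trajectories of a greedy control and a near-optimal control. That bound is useful when the sampling measure covers those trajectories. Our results quantify how well a fixed measure can do for \eqref{eq:control}.

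\paragraph{Residuals on $\R^n$.}
Wang, Li, He and Wang \cite{WLHW} give an HJB equation on $\R^n$ whose $L^p$ residual, taken with respect to Lebesgue measure, does not control the error when $p\le n/4$. Their Hamiltonian is superlinear. Ours is globally Lipschitz, our measure is arbitrary, and our constant is exact. Convergence results and error certificates in finite dimensions appear in \cite{Nakano,Liu}. The condition $\beta<1$ plays a role similar to the Cordes condition in \cite{SS}.

\paragraph{Perturbed Ornstein--Uhlenbeck operators.}
If the drift is bounded in the norm associated with the noise, the stationary density belongs to every $L^p$; see \cite{BKS}. Our controls do not satisfy this condition. In the setting of Example \ref{ex:critical}, dimension-free $L^p$ gradient bounds for the resolvent are known for $1<p<\infty$ and fail for $p=\infty$; see \cite{CG,DP}. By perturbation, those bounds yield \eqref{eq:stab} for $\mu_\infty$ and small $\beta$. For $p=2$, our upper bound follows from the standard integration by parts in Remark \ref{rem:L2}. To our knowledge, the lower bound for all $p$ and the sharp upper bound for $p\ne2$ are new.

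\paragraph{Sharp martingale inequalities.}
The constant $z_p$ and the function $U$ of Section \ref{sec:hermite} come from Davis's work \cite{Davis} on the Burkholder--Davis--Gundy inequalities. His extremals are Brownian motions stopped on square-root boundaries, as in Shepp \cite{Shepp}. Ivanisvili and Volberg \cite{IV} used the Legendre transform of $U$ to improve Beckner's inequality; the duality is explained in \cite{INV}. Placing the steps of a martingale on widely separated frequencies goes back to Bourgain \cite{Bourgain}. Our approximate solutions are also in the spirit of the staircase laminates of \cite{AFS}.

\subsection{Our contributions}

\paragraph{The lower bound (Section \ref{sec:lower}).}
Let $-\lambda_n$ be the eigenvalues of $A$, and set $y_n=\lambda_nx_n$. Under $\mu_\infty$, the $y_n$ are independent with law $N(0,\kappa)$. Subtract $ax_n$ from a function $w$ that does not depend on $x_n$. This adds $ay_n$ to $\ip{ADw}{x}$ and $a^2$ to $|Dw|^2$, and it hardly changes $w$ when $n$ is large. If we repeat this on many modes, the linear part of the residual becomes a Brownian motion with clock $t=|Dw|^2$, while the Hamiltonian subtracts about $R\sqrt t$. Minimizing the residual therefore resembles stopping a Brownian motion near a square-root boundary.

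For a general $\mu$, nothing is known about the law of the $y_n$. We use random signs and a second-order corrector to obtain the required supermartingale inequality for \emph{every} sequence $(y_n)$. The outcome is a finite family of functions whose average residual is controlled at every point of $H$.

\paragraph{The upper bound (Section \ref{sec:upper}).}
By duality, we must bound an occupation density $\rho$ with flux $J$. In \cite{IV}, the second argument of the Legendre transform of $U$ is the gradient of $\rho$. Here the drift is not reversible, so only the divergence of $J$ is related to $\rho$. We find a test function that makes the resulting cross terms cancel. The remaining terms have the right sign when Davis's function is concave in the gradient variable, which holds for $p\le4$.

\section{The analytic framework}

\subsection{HJB equations on $H$}

We work in slightly greater generality than in the introduction. Let $\{e_n\}$ be an orthonormal basis of $H$, write $x_n=\ip x{e_n}$, and let $\Pi_d$ be the projection onto the first $d$ modes. The following is assumed throughout.

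\begin{assumption}
The operators $A$ and $Q$ are self-adjoint, with $Ae_n=-\lambda_ne_n$ and $Qe_n=q_ne_n$, where $0<\lambda_n\to\infty$, $q_n\ge0$ and $\sum_nq_n<\infty$. The constants satisfy $\gamma>0$, $0<R<\infty$ and $\alpha\ge0$. The cost $\ell:H\to[0,\infty)$ is continuous with polynomial growth.
\end{assumption}

The operator \eqref{eq:HJB} can be written as
\[
\F v=(\A-\gamma)v+\ell-h(|Dv|),\qquad
\A v:=\ip{ADv}x+\tfrac12\mathrm{Tr}[QD^2v],\qquad
h(s):=\max_{0\le a\le R}(as-\alpha a^2).
\]
The function $h$ is nonnegative and $R$-Lipschitz, with $h(0)=0$ and $h(s)+\alpha R^2\ge Rs$.

\begin{definition}\label{def:classes}
A \emph{sampling measure} is a Borel probability measure on $H$ with finite moments of all orders. The class $\cC$ consists of those $v\in C^2(H)$ such that $ADv\in C(H;H)$ and $|v|+|Dv|+|ADv|+\nor{D^2v}$ has polynomial growth. A function $w\in\cC$ is a \emph{classical solution} if $\F w=0$, and a \emph{classical subsolution} if $\F w\ge0$. The constant $C_p(\mu)$ is the least one for which \eqref{eq:stab} holds for all $v,w\in\cC$. It is $\infty$ if there is none.
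\end{definition}

We write $\nor\cdot_p$ for the $L^p$ norm with respect to the measure in use, and $p'=p/(p-1)$. We denote by $\cC_c$ and $\cC_b$ the sets of functions $f(x_1,\dots,x_d)$, with $d$ arbitrary, for which $f\in C_c^\infty(\R^d)$ and $f\in C_b^\infty(\R^d)$ respectively.

\subsection{Hilbert--Galerkin Neural Operators}

Fix a nonconstant activation function in $C_b^2(\R)$. An HGNO is a function $f(x_1,\dots,x_d)$, where $f$ is a network with one hidden layer, and $d$ and the width are arbitrary. Every HGNO belongs to $\cC$. Our lower bounds pass to any larger class of networks.

We use \cite[Theorem 4]{Hornik}. It states in particular that, for every finite measure $\nu$ on $\R^d$ and $1\le j<\infty$, each function in $C_b^2(\R^d)$ is an $L^j(\nu)$ limit of such networks, together with its derivatives of order at most two. The next lemma is a variant of the results of \cite[Section 3]{CDHS}.

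\begin{lemma}\label{lem:dense}
Let $\mu$ be a sampling measure, $K\subset H$ compact, and $1<p<\infty$. Both $\cC_c$ and the set of HGNOs are dense in $\cC$ for the seminorm
\[
[v]:=\sup_K|v|+\nor v_p+\nor{Dv}_p+\nor{\A v}_p .
\]
Moreover, $\nor{\F v-\F w}_p\le(1+\gamma+R)[v-w]$.
\end{lemma}

\begin{proof}
Let $v\in\cC$. The function $v\circ\Pi_d$ has gradient $\Pi_dDv(\Pi_dx)$, and
\[
\A(v\circ\Pi_d)(x)=\ip{ADv(\Pi_dx)}{\Pi_dx}+\tfrac12\mathrm{Tr}[\Pi_dQ\Pi_dD^2v(\Pi_dx)].
\]
Hence $[v\circ\Pi_d-v]\to0$, by dominated convergence and because $\Pi_d\to I$ uniformly on $K$. Cutting off and mollifying in $\R^d$ shows that $\cC_c$ is dense.

To approximate an element of $\cC_c$ by networks, apply Hornik's theorem with $j>\max(d,2p)$. Take for $\nu$ the law of $(x_1,\dots,x_d)$ plus Lebesgue measure on a ball containing $\Pi_dK$. H\"older's inequality handles the linear coefficients of $\A$, and Morrey's inequality handles the supremum over $K$. The last claim holds because $h$ is $R$-Lipschitz.
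\end{proof}

\subsection{Hermite functions}\label{sec:hermite}

For $a\in\R$, let $\He_a(s)=e^{s^2/4}D_a(s)$, where $D_a$ is the parabolic cylinder function. We use only the following standard facts \cite[Chapter 12]{NIST}: $\He_a$ is smooth on $\R$, and
\begin{equation}\label{eq:rec}
\He_a'=a\,\He_{a-1},\qquad \He_{a+1}=s\,\He_a-a\,\He_{a-1},\qquad \He_a(s)\sim s^a\ \text{ as }s\to+\infty .
\end{equation}
On $\Omega:=\{(r,t):r>0,\ t\ge0\}$, define $U_a(r,t)=t^{a/2}\He_a(r/\sqrt t)$ for $t>0$, and $U_a(r,0)=r^a$. Then $U_a(cr,c^2t)=c^aU_a(r,t)$ for $c>0$. We write $U=U_p$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:hermite}
Let $1<p<\infty$.
\begin{enumerate}
\item[(i)] $\He_p$ has a largest zero $z_p$, and $0<z_p<\sqrt{4p+2}$. For $k=1,2,\dots$, we have $\He_{p-k}>0$ on $[z_p,\infty)$.
\item[(ii)] Each $U_a$ is smooth on $\Omega$, with $\partial_rU_a=aU_{a-1}$ and $\partial_tU_a=-\frac12\partial_r^2U_a$. In particular, $U_r>0$, $U_{rr}>0$ and $U_t<0$ where $r\ge z_p\sqrt t$.
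\item[(iii)] For $\beta\in[0,\infty]$ we have $m_p(\beta)\le1$, and $m_p(\beta)>0$ if and only if $\beta<z_p$.
\item[(iv)] If $p\le4$, then $\He_{p-2}>(p-2)(p-3)\He_{p-4}$ on $[z_p,\infty)$.
\end{enumerate}
\end{lemma}

\section{HGNOs can have a small residual far from the solution}\label{sec:lower}

In this section, $1<p<\infty$ and
\[
\kappa:=\liminf_{n\to\infty}\tfrac12q_n\lambda_n<\infty,\qquad \beta:=R/\sqrt\kappa\in(0,\infty],\qquad m:=m_p(\beta).
\]
For $w\in\cC$ we put
\[
\cG w:=(\A-\gamma)w+\ell+\alpha R^2=\F w+h(|Dw|)+\alpha R^2 .
\]

\begin{theorem}\label{th:lower}
Let $\mu$ be any sampling measure.
\begin{enumerate}
\item[(i)] Let $w$ be a classical subsolution, $K\subset H$ compact, and $\epsilon>0$. There is an HGNO $v$ such that
\[
\sup_K|v-w|+\nor{v-w}_p<\epsilon,\qquad \nor{\F v}_p<m\,\nor{\cG w}_p+\epsilon .
\]
\item[(ii)] Let $V\in\cC$ and $0\le C<\infty$. If $\nor{v-V}_p\le C\nor{\F v-\F V}_p$ for all HGNOs $v$, then $C\gamma m\ge1$. In particular, $C_p(\mu)\ge1/(\gamma m)$.
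\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\beta\ge z_p$, so that $m=0$, and let $V$ be a classical solution. For every $c>0$, the function $V-c$ is a subsolution with constant residual $\gamma c$. By (i), it is an $L^p(\mu)$ limit of HGNOs whose residuals tend to zero. Thus the error is not bounded by any function of the residual that stays bounded near zero. This already happens for $\ell=0$, where $V=0$.
\end{remark}

\subsection{A random walk with arbitrary inputs}

For functions of $y\in\R$, let $Sg=yg-\kappa g'$. Let $Y\sim N(0,\kappa)$, with $Y=0$ if $\kappa=0$.

\begin{lemma}\label{lem:corrector}
Let $\sigma>\sqrt\kappa$. There are $\nu>0$ and $g_0,g_1\in C_b^\infty(\R)$ such that $Sg_i\in C_b^\infty(\R)$, $|g_i(y)|\le C/(1+|y|)$, and
\begin{equation}\label{eq:corrector}
Sg_1+(Sg_0)^2-\sigma^2g_0^2=-\nu\qquad\text{on }\R .
\end{equation}
\end{lemma}

\begin{proof}
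Take $g_0(y)=\chi(y/L)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$, and put $k=\sigma^2g_0^2-(Sg_0)^2\in C_c^\infty(\R)$. As $L\to\infty$, we have $\E k(Y)\to\sigma^2-\kappa>0$. Fix $L$ with $\nu:=\E k(Y)>0$. We use the usual solution of Stein's equation,
\[
g_1(y)=\int_0^1\E\,k'\big(\tau y+\sqrt{1-\tau^2}\,Y\big)\,d\tau ,
\]
which belongs to $C_b^\infty(\R)$. Gaussian integration by parts gives
\[
Sg_1(y)=\int_0^1\frac d{d\tau}\E\,k\big(\tau y+\sqrt{1-\tau^2}\,Y\big)\,d\tau=k(y)-\nu .
\]
This is \eqref{eq:corrector}. Finally, $yg_i=Sg_i+\kappa g_i'$ is bounded.
\end{proof}

A state is a point $(r,t)\in\Omega$. In the application, $r$ stands for $\cG v(x)$ and $t$ for $|Dv(x)|^2$. The residual then corresponds to
\begin{equation}\label{eq:defect}
\Delta(r,t):=r-\alpha R^2-h(\sqrt t)\le r-R\sqrt t .
\end{equation}
Given functions $a_0,a_1$ on $\Omega$, a sign $\omega\in\{-1,1\}$ and an input $y\in\R$, one step of the walk is
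\begin{equation}\label{eq:step}
G(y)=\omega\,a_0(r,t)g_0(y)+a_1(r,t)g_1(y),\qquad (r^+,t^+)=\big(r+SG(y),\ t+G(y)^2\big).
\end{equation}

\begin{lemma}\label{lem:walk}
Let $\epsilon>0$. There are $g_0,g_1$ as in Lemma \ref{lem:corrector}, functions $a_0,a_1\in C^\infty(\Omega)$ and an integer $N$ with the following properties. Every step satisfies $r^+\ge r/2$. Moreover, let $\Delta(r_0,t_0)\ge0$, and let $(r_k,t_k)$ be generated by \eqref{eq:step} from arbitrary fixed inputs $y_1,y_2,\dots$ and independent uniform signs. Then
\begin{equation}\label{eq:walk}
\frac1N\sum_{k=0}^{N-1}\E\,|\Delta(r_k,t_k)|^p\le(m+\epsilon)^p\,r_0^p .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Parameters.} We first choose $\sigma>\sqrt\kappa$ and $\theta>z_p$ such that
\[
0<\frac{\theta-R/\sigma}{\He_p(\theta)^{1/p}}<m+\epsilon .
\]
If $\beta\le z_p$, take $\theta$ almost optimal in \eqref{eq:m} and then $\sigma$ close to $\sqrt\kappa$. If $\beta>z_p$, take $\sigma=R/z_p$ and use $m_p(z_p)=0$. Put $\delta=1-R/(\sigma\theta)\in(0,1)$ and $c_\theta=\He_p(\theta)/\theta^p$. Then $\delta^p/c_\theta<(m+\epsilon)^p$. Fix $\delta<\delta_1<\delta_2<1$ with
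\begin{equation}\label{eq:delta2}
\delta_2^p/c_\theta<(m+\epsilon)^p .
\end{equation}
Let $g_0,g_1,\nu$ be given by Lemma \ref{lem:corrector} for this $\sigma$.

Set $W(r,t)=U(r,\sigma^2t)$. On the cone $\mathcal K=\{(r,t)\in\Omega:r\ge\theta\sigma\sqrt t\}$, Lemma \ref{lem:hermite}(ii) gives
\begin{equation}\label{eq:W}
c_\theta r^p\le W\le r^p,\qquad W_r>0,\qquad W_{rr}>0,\qquad W_t=-\tfrac12\sigma^2W_{rr}.
\end{equation}
In particular, $c_\theta\le1$. Write $Z_a=\{(r,t)\in\Omega:\Delta(r,t)\ge ar\}$. By \eqref{eq:defect}, $Z_\delta\subset\mathcal K$. Choose a smooth function $\chi:\Omega\to[0,1]$ that equals $1$ on $Z_{\delta_2}$ and vanishes outside $Z_{\delta_1}$. For a small $\eta>0$, define
\[
a_0=\eta\,\chi\,r,\qquad a_1=a_0^2\,\frac{W_{rr}}{2W_r},
\]
with $a_1=0$ outside $Z_{\delta_1}$. Both functions are smooth, since $W_r>0$ on a neighbourhood of $Z_{\delta_1}$.

\textbf{One step.} Below, constants do not depend on $\eta$, the input or the state. By homogeneity, $W_{rr}/W_r\le C/r$ on $\mathcal K$. Hence $|G|+|SG|\le C\eta r$, so each of $r$, $\sqrt t$ and $\Delta$ changes by at most $C\eta r$ in one step. For small $\eta$, it follows that $r^+\ge r/2$ and that a step from $Z_{\delta_1}$ lands in $Z_\delta$. States outside $Z_{\delta_1}$ do not move. Thus $Z_\delta$ is invariant.

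We claim that, for some $c>0$ and all small $\eta$,
\begin{equation}\label{eq:super}
\E_\omega W(r^+,t^+)\le W(r,t)-c\,\eta^2\chi(r,t)^2r^p\qquad\text{for all }(r,t)\in Z_\delta,\ y\in\R .
\end{equation}
Regard the value of $\chi$ as a parameter in $[0,1]$. The step and the inequality are then homogeneous, so we may take $r=1$. Now $t$ lies in a compact interval, on which $W_r$ and $W_{rr}$ are bounded below by positive constants. Taylor's formula, \eqref{eq:W} and \eqref{eq:corrector} give, uniformly in $y$,
\begin{align*}
\E_\omega W(r^+,t^+)-W(r,t)
&=W_r\,a_1Sg_1+\tfrac12W_{rr}\,a_0^2(Sg_0)^2+W_t\,a_0^2g_0^2+O(a_0^3)\\
&=\tfrac12a_0^2W_{rr}\big[Sg_1+(Sg_0)^2-\sigma^2g_0^2\big]+O(a_0^3)
=-\tfrac12\nu a_0^2W_{rr}+O(a_0^3).
\end{align*}
This proves \eqref{eq:super}. We now fix $\eta$.

\textbf{Completion of the proof.} If $(r_0,t_0)\notin Z_\delta$, the walk does not move, and $0\le\Delta\le\delta r_0\le(m+\epsilon)r_0$. Otherwise the walk stays in $Z_\delta$. Summing \eqref{eq:super} and using \eqref{eq:W}, we get
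\[
c_\theta\,\E r_k^p\le r_0^p,\qquad \sum_{k\ge0}\E\big[r_k^p\,\mathbf 1_{Z_{\delta_2}}(r_k,t_k)\big]\le\frac{r_0^p}{c\eta^2}.
\]
On $Z_\delta$ we have $0\le\Delta\le r$, and outside $Z_{\delta_2}$ we have $\Delta\le\delta_2r$. So the left side of \eqref{eq:walk} is at most
\[
\Big(\frac{\delta_2^p}{c_\theta}+\frac1{c\eta^2N}\Big)r_0^p .
\]
By \eqref{eq:delta2}, it suffices to take $N$ large.
\end{proof}

\subsection{Realizing the walk on high modes}

No measure appears in the next statement.

\begin{proposition}\label{prop:family}
Let $w,r_0\in\cC_b$ satisfy $\inf r_0>0$ and $r_0\ge h(|Dw|)+\alpha R^2$, and let $\epsilon>0$. There is a random function $\varphi$, taking finitely many values in $\cC$, such that for every $x\in H$ we have $|\varphi(x)|\le\epsilon(1+|x|)^2$ and
\[
\Big(\E\,\big|\F(w-\varphi)(x)-\cG w(x)+r_0(x)\big|^p\Big)^{1/p}\le(m+\epsilon)\,r_0(x)+\epsilon(1+|x|)^2 .
\]
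\end{proposition}

\begin{proof}
Let $w$ and $r_0$ depend only on $x_1,\dots,x_d$, and put $t_0=|Dw|^2$. Take $g_i$, $a_i$ and $N$ from Lemma \ref{lem:walk}. We will choose modes $d<n_1<\dots<n_N$ one after another. At each $x$, we run the walk from $(r_0(x),t_0(x))$ with inputs $y_k=\lambda_{n_k}x_{n_k}$. The signs $\omega_1,\dots,\omega_N$ are the same for all $x$.

Fix the signs. By induction, $r_k,t_k\in\cC_b$, and $(r_k,t_k)$ takes values in a compact subset of $\Omega$. The function $G$ used at step $k$ therefore has the form
\[
G_k=b_0\,g_0(y_k)+b_1\,g_1(y_k),
\]
where $b_0,b_1\in\cC_b$ depend only on $x_1,\dots,x_d,x_{n_1},\dots,x_{n_{k-1}}$. Let $\psi_i(y)=\int_0^yg_i$, so that $|\psi_i(y)|\le C\log(1+|y|)\le C|y|^{1/2}$. With $n=n_k$, define
\[
\varphi_k=\lambda_n^{-1}\sum_{i=0,1}b_i\,\psi_i(\lambda_nx_n)\in\cC .
\]
Since the $b_i$ do not depend on $x_n$,
\begin{align*}
D\varphi_k&=G_ke_n+\lambda_n^{-1}\sum_i\psi_i(y_k)\,Db_i,\\
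\A\varphi_k&=-SG_k+\big(\tfrac12q_n\lambda_n-\kappa\big)\sum_ib_i\,g_i'(y_k)+\lambda_n^{-1}\sum_i\psi_i(y_k)\,\A b_i .
\end{align*}
We have $\lambda_n^{-1}|\psi_i(y_k)|\le C\lambda_n^{-1/2}|x|^{1/2}$. Also $|b_i|+|Db_i|+|\A b_i|\le C(1+|x|)$, where $C$ depends on $n_1,\dots,n_{k-1}$ but not on $n$. Given $\epsilon'>0$, choose $n_k$ far enough along a subsequence on which $q_n\lambda_n/2\to\kappa$. Then, for all the finitely many sign sequences,
\[
|\varphi_k|+|D\varphi_k-G_ke_{n_k}|+|\A\varphi_k+SG_k|\le\epsilon'(1+|x|)^2 .
\]

Let $\varphi=\varphi_1+\dots+\varphi_k$, where $k$ is uniform on $\{0,\dots,N-1\}$ and independent of the signs. By orthogonality and \eqref{eq:step},
\[
\Big|Dw-\sum_{j\le k}G_je_{n_j}\Big|^2=t_k,\qquad \sum_{j\le k}SG_j=r_k-r_0 .
\]
Since $\F(w-\varphi)=\cG w-\alpha R^2+\gamma\varphi-\A\varphi-h(|Dw-D\varphi|)$, we obtain
\[
\big|\F(w-\varphi)-\cG w+r_0-\Delta(r_k,t_k)\big|\le(1+\gamma+R)N\epsilon'(1+|x|)^2 .
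\]
Take $\epsilon'=\epsilon/((1+\gamma+R)N)$ and apply \eqref{eq:walk} at each $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) Let $0<\epsilon'<1$. In this proof, $O(\epsilon')$ denotes a quantity bounded by $\epsilon'$ times a constant that depends only on the data, $w$, $\mu$, $p$ and $K$.

By Lemma \ref{lem:dense}, choose $\tilde w\in\cC_c$ with $[\tilde w-w]<\epsilon'$. The function $\F w$ is nonnegative and continuous with polynomial growth. Hence there is $f\in\cC_c$ with $f\ge0$ and $\nor{f-\F w}_p<\epsilon'$. The function $f+h(|D\tilde w|)+\alpha R^2$ is bounded, uniformly continuous, and depends on finitely many coordinates. Mollifying it and adding a small positive constant, we obtain $r_0\in\cC_b$ such that
\[
\inf r_0>0,\qquad r_0\ge h(|D\tilde w|)+\alpha R^2,\qquad \nor{r_0-\cG w}_p+\nor{r_0-\cG\tilde w}_p=O(\epsilon').
\]
Apply Proposition \ref{prop:family} to $\tilde w$, $r_0$ and $\epsilon'$, and integrate the $p$-th power of its conclusion against $\mu$. At least one value of $\varphi$ satisfies
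\[
\nor{\F(\tilde w-\varphi)}_p\le m\nor{\cG w}_p+O(\epsilon').
\]
Every value satisfies $\sup_K|\varphi|+\nor\varphi_p=O(\epsilon')$. By Lemma \ref{lem:dense}, there is an HGNO $v$ with $[v-(\tilde w-\varphi)]<\epsilon'$. It has the required properties when $\epsilon'$ is small.

(ii) For $c>0$, the constant function $w=-c$ is a subsolution, with $\cG w=\gamma c+\ell+\alpha R^2$. Apply the assumed inequality to the HGNOs given by (i), and let $\epsilon\to0$. This gives
\[
c-\nor V_p\le C\big(m(\gamma c+\nor\ell_p+\alpha R^2)+\nor{\F V}_p\big).
\]
Divide by $c$ and let $c\to\infty$.
\end{proof}

\section{The invariant measure attains the lower bound}\label{sec:upper}

In this section, $\kappa>0$ is a constant such that $q_n\lambda_n\ge2\kappa$ for all $n$, and $\beta=R/\sqrt\kappa$. All integrals and norms refer to
\[
\mu_\infty=N\big(0,\mathrm{diag}(q_n/(2\lambda_n))\big).
\]

\begin{theorem}\label{th:upper}\leavevmode
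\begin{enumerate}
\item[(i)] If $1<p\le4$ and $\beta<z_p$, then $C_p(\mu_\infty)\le1/(\gamma m_p(\beta))$.
\item[(ii)] If $1<p<\infty$ and $\beta<\zeta_p:=\frac2{p'}(\sqrt{p+1}-1)$, then $C_p(\mu_\infty)<\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $Q=2\kappa(-A)^{-1}$. For $1<p\le4$ and every $R>0$,
\[
\min_\mu C_p(\mu)=C_p(\mu_\infty)=\frac1{\gamma\,m_p(\beta)}\in(0,\infty],
\]
where the minimum is over all sampling measures. For $p>4$, the constant $C_p(\mu_\infty)$ is finite if $\beta\le z_p-3$, and $C_p(\mu)$ is infinite for every $\mu$ if $\beta\ge z_p$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{th:lower} and \ref{th:upper}. By Lemma \ref{lem:hermite}(i),
$z_p-\zeta_p<2\sqrt{p+1}-\zeta_p=2+2/(\sqrt{p+1}+1)<3$.
\end{proof}

\begin{remark}\label{rem:L2}
For $p=2$ there is a short proof of Theorem \ref{th:upper}(i), which also controls the gradient. For $u\in\cC_c$, integration by parts and the identity $\partial_n\A=(\A-\lambda_n)\partial_n$ give
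\[
\nor{(\gamma-\A)u}_2^2\ge\gamma^2\nor u_2^2+\sum_nq_n\big(\gamma+\tfrac12\lambda_n\big)\nor{\partial_nu}_2^2\ge\gamma^2\nor u_2^2+\kappa\nor{Du}_2^2 .
\]
If $\beta<1$, it follows by density that $\nor{\F v-\F w}_2$ is at least $\gamma\sqrt{1-\beta^2}\,\nor{v-w}_2$, and also at least $(\sqrt\kappa-R)\nor{Dv-Dw}_2$.

The first inequality also shows that, for any $R$, a fixed finite-dimensional truncation is stable once $\gamma$ is large. In contrast, Theorem \ref{th:lower} holds for every $\gamma$.
\end{remark}

Theorem \ref{th:upper} follows from a linear estimate that is uniform in the dimension and in the drift. We regard $\A$ and $\mu_\infty$ as acting on the first $d$ coordinates.

\begin{proposition}\label{prop:linear}
In either case of Theorem \ref{th:upper}, there is $M=M(p,\beta)<\infty$ such that
\[
\gamma\nor u_p\le M\,\nor{\gamma u-\A u-\ip b{Du}}_p
\]
for all $d$, all $u\in C_c^\infty(\R^d)$, and all $b\in C_c^\infty(\R^d;\R^d)$ with $|b|\le R$. In case (i), one can take $M=1/m_p(\beta)$.
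\end{proposition}

\begin{proof}
\textbf{The dual problem.} Let $T_t$ be the Markov semigroup of $\A_b=\A+\ip bD$. Its adjoint with respect to $\mu_\infty$ is the Feynman--Kac semigroup $T_t^*$ with generator
\[
\A-\ip bD+\Big(\sum_n2\lambda_nx_nb_n/q_n-\operatorname{div}b\Big),
\]
whose potential is bounded. Let $g\in C_b(\R^d)$ with $\inf g>0$, let $0<T<\infty$, and put
\[
\rho=\gamma\int_0^Te^{-\gamma t}\,T_t^*g\,dt .
\]
Then $0<\inf\rho\le\sup\rho<\infty$. By Dynkin's formula,
\begin{equation}\label{eq:dynkin}
\int\rho\,(\gamma-\A_b)\psi=\gamma\int g\,(\psi-e^{-\gamma T}T_T\psi),\qquad \psi\in C_b^\infty(\R^d).
\end{equation}
It suffices to prove
\begin{equation}\label{eq:density}
\nor\rho_{p'}\le M\nor g_{p'} .
\end{equation}
Indeed, put $f=(\gamma-\A_b)u$, take $\psi=u$ in \eqref{eq:dynkin}, and let $T\to\infty$. This gives $\gamma\int gu\le M\nor g_{p'}\nor{f_+}_p$. As $g$ is arbitrary, $\gamma\nor{u_+}_p\le M\nor{f_+}_p$. The same holds for the negative parts. Adding the $p$-th powers proves the proposition.

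\textbf{Smoothing.} Let $P_s$ be the Ornstein--Uhlenbeck semigroup of $\A$. It is symmetric and satisfies $DP_s=e^{sA}P_sD$. With $\Gamma(\phi,\psi)=\sum_n\frac{q_n}2\partial_n\phi\,\partial_n\psi$, we have $\int\phi\,\A\psi=-\int\Gamma(\phi,\psi)$. For $s>0$, put
\[
\rho_s=P_s\rho,\qquad J_s=\kappa^{-1/2}e^{sA}P_s(b\rho).
\]
These functions belong to $C_b^\infty$, with bounds locally uniform in $s>0$. They satisfy
\begin{equation}\label{eq:flow}
\partial_s\rho_s=\A\rho_s,\qquad \partial_sJ_s=\A J_s+AJ_s,\qquad \inf\rho\le\rho_s\le\sup\rho,\qquad |J_s|\le\beta\rho_s .
\end{equation}
Apply \eqref{eq:dynkin} to $P_s\psi$, where $0\le\psi\in C_b^\infty$, and discard the term containing $T_T$. We obtain
\begin{equation}\label{eq:test}
\int\Big(\Gamma(\rho_s,\psi)-\sqrt\kappa\,\ip{J_s}{D\psi}+\gamma\psi\,(\rho_s-P_sg)\Big)\le0 .
\end{equation}

\textbf{Case (i): a change of variables.} On the convex cone $\mathcal O=\{(r,\xi)\in\R\times\R^d:r>z_p|\xi|\}$, let $B(r,\xi)=U(r,|\xi|^2)/p$. This function is positive, smooth and homogeneous of degree $p$. By Lemma \ref{lem:hermite}(ii),
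\[
B_{rr}>0,\qquad B_\xi=-B_{rr}\,\xi,\qquad
B_{\xi\xi}=-(p-1)\big(U_{p-2}\,I-(p-2)(p-3)U_{p-4}\,\xi\otimes\xi\big).
\]
By Lemma \ref{lem:hermite}(i) and (iv), $B_{\xi\xi}$ is negative definite. Hence the Jacobian of the map $(B_r,-B_\xi)$ has positive definite symmetric part. Since $\mathcal O$ is convex, this map is a diffeomorphism onto its image.

The image contains the cone $\{(\rho,J):|J|<z_p\rho\}$. To see this, note that the map is homogeneous of degree $p-1$ and commutes with orthogonal transformations of $\xi$. Moreover,
\[
\frac{|B_\xi|}{B_r}=(p-1)\frac{\He_{p-2}}{\He_{p-1}}\Big(\frac r{|\xi|}\Big).
\]
This ratio vanishes at $\xi=0$. By \eqref{eq:rec}, it tends to $z_p$ as $r/|\xi|\downarrow z_p$.

Since $\beta<z_p$, we may therefore define functions $(r_s,\xi_s)$ with values in $\mathcal O$ by
\[
\rho_s=B_r(r_s,\xi_s),\qquad J_s=-B_\xi(r_s,\xi_s)=B_{rr}\,\xi_s .
\]
By \eqref{eq:flow}, they belong to $C_b^\infty$ and take values in a compact subset of $\mathcal O$ that does not depend on $s$. In the computations below we drop the subscript $s$. Euler's identity gives $r\rho-\ip\xi J=pB$. Define the bounded function
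\[
\Psi(s)=\int\big(r\rho-\ip\xi J-B(r,\xi)\big)=(p-1)\int B(r,\xi).
\]

\textbf{Case (i): a differential inequality.} The differential of the first integrand is $r\,d\rho-\ip\xi{dJ}$. So \eqref{eq:flow} gives
\[
\Psi'=\int\Big(-\Gamma(r,\rho)+\sum_n\Gamma(\xi_n,J_n)+\sum_n\lambda_n\xi_nJ_n\Big).
\]
Add the left side of \eqref{eq:test} with $\psi=2r$. This reverses the sign of the first term:
\[
\Psi'\ge\int\Big(\Gamma(r,\rho)+\sum_n\Gamma(\xi_n,J_n)+\sum_n\lambda_n\xi_nJ_n-2\sqrt\kappa\,\ip J{Dr}\Big)+2\gamma\int r\,(\rho-P_sg).
\]
By the chain rule, the terms containing $B_{r\xi}$ cancel, and
\[
\Gamma(r,\rho)+\sum_n\Gamma(\xi_n,J_n)=B_{rr}\Gamma(r,r)-\sum_{j,n}B_{\xi_j\xi_n}\Gamma(\xi_j,\xi_n)\ge B_{rr}\Gamma(r,r).
\]
Since $J=B_{rr}\xi$ and $q_n\lambda_n\ge2\kappa$, the first integrand in the lower bound for $\Psi'$ is at least
\[
B_{rr}\sum_n\Big(\frac{q_n}2(\partial_nr)^2-2\sqrt\kappa\,\xi_n\partial_nr+\lambda_n\xi_n^2\Big)\ge0 .
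\]
For the second integrand, concavity in $\xi$ gives $r^p/p=B(r,0)\le B+\ip\xi J$. Hence
\[
r\rho=pB+\ip\xi J\ge(p-1)B+r^p/p .
\]
Young's inequality gives $rP_sg\le r^p/p+(P_sg)^{p'}/p'$. As $P_s$ is a contraction on $L^{p'}$, we conclude that
\[
\Psi'\ge2\gamma\big(\Psi-\nor g_{p'}^{p'}/p'\big).
\]
If the right side were positive at some $s$, then $\Psi$ would grow exponentially. Since $\Psi$ is bounded, $\Psi\le\nor g_{p'}^{p'}/p'$ for all $s>0$. Equivalently, $\int pB\le\nor g_{p'}^{p'}$.

Finally, let $m=m_p(\beta)$. By \eqref{eq:m}, we have $r-\beta|\xi|\ge m\,(pB)^{1/p}$ on $\mathcal O$; at $\xi=0$ this uses $m\le1$. Therefore
\[
pB=r\rho-\ip\xi J\ge\rho\,(r-\beta|\xi|)\ge m\rho\,(pB)^{1/p},
\]
that is, $(m\rho_s)^{p'}\le pB$. Thus $m\nor{\rho_s}_{p'}\le\nor g_{p'}$. Letting $s\downarrow0$ proves \eqref{eq:density} with $M=1/m$.

\textbf{Case (ii).} Put $\tau=p'-1=1/(p-1)$ and $c_1^2=2\beta/p'$. We want a constant $c_2>(c_1^2+\beta^2)^{1/2}$ such that
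\begin{equation}\label{eq:c2}
p'-\tau\beta^2/c_1^2-\tau(p'c_2)^2/4\ge0 .
\end{equation}
At $c_2^2=c_1^2+\beta^2$, the left side equals $p'\tau\,(p-1-\beta-p'\beta^2/4)$. This is positive because $\beta<\zeta_p$, so such a $c_2$ exists. Define
\[
\Lambda(j)=(c_1^2+|j|^2)^{1/2},\qquad \Theta(\rho,J)=\rho^{p'}\Lambda(J/\rho),\qquad
\Psi(s)=\int\big(c_2\rho_s^{p'}-\Theta(\rho_s,J_s)\big).
\]
Then $\Psi$ is bounded, and
\begin{equation}\label{eq:equiv}
\big(c_2-(c_1^2+\beta^2)^{1/2}\big)\nor{\rho_s}_{p'}^{p'}\le\Psi(s)\le c_2\nor{\rho_s}_{p'}^{p'} .
\end{equation}
We again drop the subscript $s$, and we evaluate $\Lambda$ at $J/\rho$. Write $(a_n,E_n)=\sqrt{q_n/2}\,\partial_n(\rho,J)$. Differentiate $\Psi$ and add the left side of \eqref{eq:test} with $\psi=c_2p'\rho^\tau$. Using $\sqrt\kappa\,|\partial_n\rho|\le\sqrt{\lambda_n}\,|a_n|$, we get
\begin{equation}\label{eq:psi2}
\Psi'\ge\int\sum_n\Big\{D^2\Theta[a_n,E_n]+\rho^{\tau-1}\Big(\frac{\lambda_nJ_n^2}\Lambda-c_2p'\tau\sqrt{\lambda_n}\,|J_na_n|\Big)\Big\}+\gamma c_2p'\int\rho^\tau(\rho-P_sg),
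\end{equation}
where $D^2\Theta[a,E]$ is the second derivative in the direction $(a,E)$. We have $|D\Lambda|\le\beta/\Lambda$ and $D^2\Lambda\ge c_1^2\Lambda^{-3}I$. With $E'=E-aJ/\rho$, it follows that
\[
D^2\Theta[a,E]=\rho^{\tau-1}\big(p'\tau\Lambda a^2+2\tau a\ip{D\Lambda}{E'}+\ip{D^2\Lambda\,E'}{E'}\big)
\ge\rho^{\tau-1}\tau\Lambda\,\big(p'-\tau\beta^2/c_1^2\big)a^2 .
\]
The other term in the braces is at least $-\rho^{\tau-1}\Lambda(c_2p'\tau a_n)^2/4$. By \eqref{eq:c2}, each brace in \eqref{eq:psi2} is nonnegative. By convexity, $p'\rho^\tau(\rho-P_sg)\ge\rho^{p'}-(P_sg)^{p'}$. Together with \eqref{eq:equiv}, this gives
\[
\Psi'\ge\gamma\big(\Psi-c_2\nor g_{p'}^{p'}\big).
\]
As before, boundedness forces $\Psi\le c_2\nor g_{p'}^{p'}$. Now \eqref{eq:density} follows from \eqref{eq:equiv} on letting $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $u\in C_c^\infty(\R^d)$ and $f=(\gamma-\A)u$. Where $Du\ne0$, put
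\[
b=\operatorname{sign}(f)\min\Big(R,\frac{|f|}{|Du|}\Big)\frac{Du}{|Du|},
\]
and put $b=0$ elsewhere. Then $|f-\ip b{Du}|=(|f|-R|Du|)_+$. Apply Proposition \ref{prop:linear} to mollifications of $b$ and pass to the limit. This gives
\[
\gamma\nor u_p\le M\,\big\lVert\big(|(\gamma-\A)u|-R|Du|\big)_+\big\rVert_p .
\]
Since $M$ does not depend on $d$, Lemma \ref{lem:dense} extends this inequality to all $u\in\cC$. For $u=v-w$, the function on the right is at most $|\F v-\F w|$, because $h$ is $R$-Lipschitz.
\end{proof}

\begin{remark}\label{rem:scope}
The proof uses only that the Hamiltonian is $R$-Lipschitz in $Dv$. Theorem \ref{th:upper} therefore also covers HJB and Isaacs equations with state-dependent drifts bounded by $R$.

Let $Q=2\kappa(-A)^{-1}$. The last proof converts any constant in Proposition \ref{prop:linear} into a bound on $C_p(\mu_\infty)$. By Theorem \ref{th:lower}, the constant $1/m_p(\beta)$ in that proposition is thus optimal, and no finite constant exists when $\beta\ge z_p$.

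The restriction $p\le4$ enters only through Lemma \ref{lem:hermite}(iv). That inequality fails for $p=5$, because $\He_3-6\He_1=s(s^2-9)$ and $z_5^2=5+\sqrt{10}<9$. We do not know whether the formula of Corollary \ref{cor:main} holds for all $p$.
\end{remark}

\appendix
\section{Appendix: facts about Hermite functions}

\begin{proof}[Proof of Lemma \ref{lem:hermite}]
(i) By \eqref{eq:rec},
\[
e^{-s^2/2}\He_{a-1}(s)=\int_s^\infty e^{-y^2/2}\He_a(y)\,dy .
\]
So if $\He_p>0$ on $(s_0,\infty)$, then $\He_{p-k}>0$ on $[s_0,\infty)$ for all $k\ge1$. The hypothesis cannot hold with $s_0=0$, since it would give $\He_p(0)=-(p-1)\He_{p-2}(0)<0$. As $\He_p$ is positive near $+\infty$, it has a largest zero $z_p$, and $z_p>0$. Taking $s_0=z_p$ gives the positivity claim.

The function $D_p=e^{-s^2/4}\He_p$ satisfies $D_p''=(s^2/4-p-1/2)D_p$. If $z_p\ge\sqrt{4p+2}$, it would be positive and convex on $(z_p,\infty)$ and tend to zero at both ends. This is impossible.

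(ii) For $t>0$, the formulas follow from \eqref{eq:rec}. They show that every derivative of $U_a$ is a multiple of some $U_{a-k}$. These functions are continuous up to $t=0$ by the asymptotics in \eqref{eq:rec}. The signs follow from (i).

(iii) For finite $\beta$, the ratio in \eqref{eq:m} tends to $1$ as $s\to\infty$, so $m_p(\beta)\le1$. If $\beta<z_p$, the ratio is positive and continuous, and it tends to $\infty$ as $s\downarrow z_p$. Hence $m_p(\beta)>0$. If $\beta\ge z_p$, it tends to $0$ as $s\downarrow z_p$, because $\He_p'(z_p)>0$ and $p>1$.

(iv) For $2\le p\le3$, the claim follows from (i). For $p<2$, \eqref{eq:rec} and (i) give
\[
\He_{p-2}-(p-2)(p-3)\He_{p-4}=(p-1)\He_{p-2}+(2-p)\,s\,\He_{p-3}>0 .
\]
Now let $3<p\le4$ and $s\ge z_p$. From $\He_p\ge0$ and $\He_{p-1}<s\,\He_{p-2}$, we get
$(p-1)\He_{p-2}\le s\,\He_{p-1}<s^2\He_{p-2}$. Thus $s^2>p-1$. Also $\He_{p-3}=s\,\He_{p-4}+(4-p)\He_{p-5}\ge s\,\He_{p-4}$. Therefore
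\[
\He_{p-2}=s\,\He_{p-3}-(p-3)\He_{p-4}\ge(s^2-p+3)\He_{p-4}>2\He_{p-4}\ge(p-2)(p-3)\He_{p-4}.\qedhere
\]
\end{proof}

\end{document}
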